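# THE DECODING COST OF RECALL IN ONE-LAYER QUATERNIONIC STATE SPACE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In exact arithmetic, a recurrent state of fixed size can hold an entire prompt, but the model still has to read it out. We study how many decoding steps this takes for one state-space layer with algebraic weights, non-expanding transitions and affine readouts. A real or complex diagonal layer of any fixed width needs $\Omega(T^2/\log T)$ steps to recall one requested bit of a $T$-bit prompt with 51% accuracy. With $n\ge1$ of the quaternionic blocks of Icosian, the lower bound becomes $\Omega(T(T/\log T)^{1/(4n)})$. Both bounds hold even if an arbitrary controller chooses the tokens from the signs of the readouts. With such a controller, $n$ blocks achieve $O(T(T/\log T)^{1/(n+1)})$, so the diagonal bound is tight and the optimal exponent is $1+\Theta(1/n)$. Finally, for every $\varepsilon>0$, greedy decoding of a single layer of quaternionic rotations simulates any Turing machine of running time $t\ge T$ in $O(t^{1+\varepsilon})$ steps. In this model, quaternions thus accelerate recall almost quadratically, and no fixed number of blocks reaches linear time.

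## 1 INTRODUCTION

A state-space model (SSM) can consult its prompt only through its recurrent state. Its recall therefore depends both on what the state contains and on how quickly the model can extract it. The usual lower bounds address the first question by counting bits of state (Jelassi et al., 2024; Zubić et al., 2026). They do not apply once the precision suffices to store the prompt.

The second question arises naturally for Icosian (Anonymous, 2027), which adds quaternionic $\mathrm{SO}(4)$ blocks to the complex diagonal layer of Mamba-3 (Lahoti et al., 2026). Its authors prove that one layer tracks $A_5$ and cannot track $S_5$. Their definition requires finitely many accumulated rotations and permits an arbitrary decoding function. As their Appendix D.5 explains, two generic rotations would otherwise record the whole input, and that function could recover anything.

In this work, we drop the finiteness requirement and make the layer do its own decoding. It may generate intermediate tokens, but it sees its state only through affine readouts. Precision is then free, and the cost is the number of generated tokens. Our contributions, all for one layer of fixed size with algebraic weights, are as follows:

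- **A Quadratic Barrier for Diagonal Layers.** A non-expanding diagonal layer needs $\Omega(T^2/\log T)$ steps to recall one bit. The bound allows selective decay and the input term, and width affects only its constant.
- **The Value of a Quaternionic Block.** When an arbitrary controller assists the decoding, the optimal exponent with $n$ blocks lies between $1+1/(4n)$ and $1+1/(n+1)$, however many real and complex coordinates are added.
- **Near-Linear Universal Computation.** Quaternionic rotations alone simulate Turing machines with slowdown $t^\varepsilon$ under greedy decoding. The lower bound shows that $\varepsilon$ cannot be removed.

## 2 Preliminaries

### 2.1 Quaternionic Layers

**Definition 1 (Layer).** *A layer with $n$ quaternionic blocks has a finite vocabulary, a state $h\in\mathbb R^{n_{\mathbb R}}\times\mathbb C^{n_{\mathbb C}}\times\mathbb H^n\cong\mathbb R^D$, a fixed initial state and start token, and the recurrence*

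$$h_s=A(\kappa_s)\,h_{s-1}+b(\kappa_{s-1},\kappa_s).\tag{1}$$

*The map $A(\kappa)$ multiplies each real or complex coordinate by a scalar of modulus at most one. It acts on each quaternionic block as $q\mapsto\alpha\,l\,q\,\bar r$, where $\alpha\in[0,1]$ and $l,r\in S^3$ depend on the token and the block. All entries of $A$, $b$ and $h_0$ are algebraic, and arithmetic is exact.*

The dependence of $b$ on two tokens covers the trapezoidal input term of Icosian and Mamba-3. We count blocks over all heads and channels, so different blocks may have different decays $\alpha$. The case $n=0$ is a diagonal layer. The case $\alpha=1$, $b=0$ with only quaternionic blocks is the orthogonal recurrence of Anonymous (2027, Section 3.5).

### 2.2 Decoding and Recall

A *readout* is an affine form on $\mathbb R^D$ with algebraic coefficients. Generated tokens are fed back into Equation 1, and some tokens are marked as output or stop symbols. A *step* generates one token.

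**Definition 2 (Decoders).** *A **greedy decoder** has one readout for each pair of tokens $(\kappa,\kappa')$. After $\kappa$, it emits the $\kappa'$ with the largest readout, breaking ties in a fixed order. An **assisted decoder** observes the signs of finitely many fixed readouts at each step after the prompt. It chooses its token as an arbitrary function of the prompt length and all signs observed so far.*

Every greedy decoder is an assisted decoder, whose readouts are the differences of logits. The same holds if the logits come from a ReLU network with algebraic weights.

**Definition 3 (Recall).** *The prompt consists of $w\in\{0,1\}^T$, a separator $\#$, and an index $p\le T$ written with $O(\log T)$ tokens from a separate alphabet. The required output is $w_p$. An assisted decoder is also told $p$.*

## 3 The Decoding Cost of One Layer

Proofs are given in Appendix A.

### 3.1 A Lower Bound at Every Width

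**Theorem 1 (Cost of Recall).** *Fix $\gamma>0$, a layer with $n$ quaternionic blocks and an assisted decoder. Suppose it solves recall within $N$ steps, with probability at least $\frac12+\gamma$ over uniform $w$ and $p$. Then*

$$N=\Omega\Big(T\,(T/\log T)^{1/\max\{1,\,4n\}}\Big).$$

*The constant depends on $\gamma$, the layer and the readouts.*

For diagonal layers the reason is short. In $m$ steps, commuting transitions produce tests with only polynomially many linear parts. Their offsets are equal or $e^{-O(m)}$ apart. Once the state is known to $O(m)$ bits, at most one offset per linear part is informative, so the next $m$ steps reveal only $O(\log m)$ bits. Quaternions produce exponentially many linear parts, which we handle by induction on the dimension of their span.

### 3.2 Upper Bounds

A quaternion that has decayed to a small modulus can still be rotated accurately in few steps. Each block can therefore measure the error left by a coarser one.

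**Theorem 2 (Assisted Recall).** *For every $n\ge0$, there is a layer with $n$ quaternionic blocks, two real coordinates and one complex coordinate from which an assisted decoder recovers all of $w$ in $O\big(T(T/\log T)^{1/(n+1)}\big)$ steps.*

Assisted recall thus costs exactly $\Theta(T^2/\log T)$ for diagonal layers. One quaternionic block reduces this to $O(T^{3/2}/\sqrt{\log T})$.

A greedy decoder has no controller and must also keep its working memory in the state. With enough blocks, this costs arbitrarily little in the exponent.

**Theorem 3 (Near-Linear Simulation).** *Let a multitape Turing machine compute $f$ in time $t(T)\ge T$ on inputs of length $T$, and let $\varepsilon>0$. There is a layer consisting only of quaternionic blocks, with $\alpha=1$ and $b=0$, and a greedy decoder that outputs $f(w)$ on the prompt $w\#$ in $O(t(T)^{1+\varepsilon})$ steps.*

A Turing machine solves recall in time $O(T\log T)$. Greedy quaternionic decoders therefore solve it in $O(T^{1+\varepsilon})$ steps, against $\Omega(T^2/\log T)$ for diagonal layers. By Theorem 1, the slowdown in Theorem 3 cannot be made polylogarithmic, even using decay and the input term.

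## 4 Related Work

**State Tracking with Quaternions.** Shakerinava et al. (2026) characterize the groups tracked by diagonal SSMs at finite precision. Jia (2026) and Shikder et al. (2026) study quaternionic layers and stacks, under a finiteness condition and with continuous readouts, respectively. These works and Anonymous (2027) ask which groups can be represented. Our bounds concern the time needed to read a state that already contains the answer.

**Recall and Chain of Thought.** Jelassi et al. (2024) bound copying by the number of state bits. Zubić et al. (2026) show that tokens generated after the input do not circumvent their finite-precision bounds. Theorem 1 applies at unlimited precision. Siegelmann & Sontag (1995) simulate Turing machines with nonlinear recurrences that pop a stack by expanding it, and Merrill & Sabharwal (2024) do so with attention. Theorem 3 uses only rotations.

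**Sources of the Techniques.** Localizing the state and then reducing dimension follows Buzzi (2001), who proved that piecewise isometries have zero entropy. Our count is quantitative, allows unequal contraction rates, and has an exponent independent of the commuting coordinates. Equation 6 is the fixed-point recursion of Grover (2005). Commutators that multiply small rotations underlie the Solovay–Kitaev algorithm (Dawson & Nielsen, 2006; Kuperberg, 2023). Our counters follow Fischer et al. (1968), the buffered stacks are in the spirit of Hennie & Stearns (1966), and proving freeness by a congruence goes back to Świerczkowski (1958).

## 5 Conclusion

The advantage of quaternionic transitions extends beyond finite groups. For one algebraic, non-expanding layer with affine readouts, they reduce the decoding cost of recall from nearly quadratic to $T^{1+\varepsilon}$. No fixed number of complex coordinates achieves this, and no fixed number of quaternions achieves $T\,\mathrm{polylog}\,T$.

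**Limitations.** Theorem 1 does not cover several layers, transcendental weights, or readouts that multiply state coordinates. The gap between $4n$ and $n+1$ remains open. The matching bounds concern assisted decoders, and we do not optimize the number of blocks in Theorem 3. The constructions rely on exact arithmetic, including exact ties, and say nothing about learnability.

## A PROOFS

### A.1 Proof of Theorem 1 (Cost of Recall)

**Preliminaries.** We use two standard facts. First, $M$ affine forms on $\mathbb R^D$ realize at most $(2M+1)^D$ sign vectors in $\{-,0,+\}^M$ (Matoušek, 2002, Chapter 6).

Second, fix a number field containing all weights. Call an element $x$ *$m$-bounded* if $d^mx$ is an algebraic integer and all conjugates of $x$ have modulus $e^{O(m)}$. The positive integer $d$ and the implied constant depend only on the layer and readouts. Entries of products of $O(m)$ token maps or inverse token rotations are $m$-bounded, as are fixed polynomials in them. Taking the field norm gives

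$$x\ne0\quad\Longrightarrow\quad|x|\ge e^{-O(m)}.\tag{2}$$

**Conventions.** Put $L=\lceil\log T\rceil$ and $E=\max\{2,4n+1\}$. We may assume $N\le T^2$. The state $h(w)$ after $w\#$ has norm $O(T)$.

For a fixed index $p$, the decoder is a decision tree on $h(w)$. Each node tests the sign of one readout, and each edge applies at most one token. After including the index tokens and padding, all leaves have a common depth $N'$ with $T\le N'=O(N+T)$.

A *window of depth $m$* consists of $m$ levels of the tree starting at some node, its root. Let $X$ be a set of states reaching that root. A node *splits* $X$ if the states of $X$ that reach it do not all give the same sign. States that follow different paths part at a splitting node, so the signs of the splitting tests determine the path. A node that splits a subset of $X$ also splits $X$.

**Step 1: the form of a test.** Fix a window and take the state $h$ at its root as the variable. The *type* $\tau$ of a node records its readout and the number of occurrences of each token since the root. There are $T^{O(1)}$ types.

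The type determines the accumulated scalar on every real or complex coordinate, and the accumulated decay $\alpha_{\tau,j}$ on block $j$. Let $R_{\nu,j}$ be the rotation accumulated on that block at node $\nu$, and let $c_j$ be the readout's coefficient vector there. The test at $\nu$ is

$$f_\nu(h)=\langle a_\nu,Y_\tau h\rangle+\beta_\nu,\qquad a_\nu=(R_{\nu,1}^{-1}c_1,\dots,R_{\nu,n}^{-1}c_n,\,1)\in\mathbb R^{4n+1}.$$

Here $Y_\tau h$ lists the vectors $\alpha_{\tau,j}q_j$, followed by the total contribution of the real and complex coordinates.

The norm of $a_\nu$ is $O(1)$ and depends only on the type. If $\nu,\nu'$ lie in a common subwindow of depth $m'$, then $\langle a_\nu,a_{\nu'}\rangle$ is $m'$-bounded, because their shared history cancels in $R_{\nu',j}R_{\nu,j}^{-1}$.

**Step 2: eliminating the offsets.** Suppose the window has depth $m$, and $X$ has diameter at most $\delta=e^{-Cm}$ at its root, for a large constant $C$. A splitting test is $O(1)$-Lipschitz and takes both a nonnegative and a nonpositive value on $X$. Hence it is $O(\delta)$ throughout $X$.

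Among the splitting nodes of type $\tau$, choose a maximal independent family $a_1,\dots,a_e$. For any splitting node $\nu$ of that type, Cramer's rule for the Gram matrix gives $\Delta a_\nu=\sum_j\Delta_ja_j$, with $\Delta\ne0$ and all coefficients $m$-bounded. For $h\in X$,

$$\Delta\beta_\nu-\sum_j\Delta_j\beta_j=\Delta f_\nu(h)-\sum_j\Delta_jf_j(h).$$

The left side is $m$-bounded, and the right side has modulus at most $e^{O(m)}\delta$. By Equation 2, both vanish when $C$ is large.

Choose $z_\tau$ with $\langle a_j,z_\tau\rangle=\beta_j$ for $j\le e$. Every splitting test of type $\tau$ then has the form

$$f_\nu(h)=\langle a_\nu,y_\tau(h)\rangle,\qquad y_\tau(h)=Y_\tau h+z_\tau.\tag{3}$$

**Step 3: reducing the dimension for all types at once.** Work inside a window from Step 2, keeping its types and Equation 3. Call a subwindow, together with a subset of $X$ reaching it, *$e$-flat* if for each $\tau$ the vectors $a_\nu$ of its splitting nodes of type $\tau$ span a space $V_\tau$ of dimension at most $e$. Let $F_e(m)$ be the largest logarithm of the number of paths through an $e$-flat subwindow of depth at most $m$. We claim that

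$$F_e(m)=O\big(L\,(m/L)^{1-1/(e-1)}\big)\qquad(e\ge2,\ m\ge L).\tag{4}$$

For $e=2$, the vectors of $V_\tau$ with last coordinate $1$ lie on a line, and at most two of them have the prescribed norm. There are thus $T^{O(1)}$ distinct splitting tests, and $F_2(m)=O(L)$.

For $e>2$, choose $L\le m'\le m$ and put $\delta'=1/\lceil e^{C'm'}\rceil$ for a large constant $C'$. Let $u_1,u_2,\dots$ be orthonormal coordinates of the projection of $y_\tau(h)$ onto $V_\tau$. Partition the states by the signs of all forms

$$u_i-s\,u_j,\qquad s\in\delta'\mathbb Z\cap[-1,1],$$

over all types. These are $T^{O(1)}/\delta'$ affine forms on the same space $\mathbb R^D$, so there are only $e^{O(m'+L)}$ classes.

The signs identify a coordinate of largest modulus, its sign, and all ratios to it within $\delta'$. On each class, the projection for type $\tau$ is therefore either identically zero or has direction within $O(\delta')$ of a fixed unit vector $\hat y_\tau\in V_\tau$. In the first case no node of that type splits the class. In the second, every such splitting node satisfies $|\langle a_\nu,\hat y_\tau\rangle|=O(\delta')$.

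Now restrict to a subwindow of depth $m'$. If its splitting vectors of type $\tau$ contained a basis of $V_\tau\neq0$, their Gram determinant would be nonzero, $m'$-bounded and $O(\delta'^2)$. This contradicts Equation 2. Each such subwindow is thus $(e-1)$-flat on each class, and

$$F_e(m)\le O(m')+\lceil m/m'\rceil\,F_{e-1}(m').$$

Taking $m'=\lceil L(m/L)^{(e-2)/(e-1)}\rceil$ proves Equation 4.

**Step 4: counting paths in the whole tree.** For $m\ge L$, partition the states $h(w)$ into $e^{O(m)}$ sets of diameter at most $e^{-Cm}$. Since the transitions do not expand, the part of a set that reaches any given node still has that diameter. Step 2 applies to every window of depth $m$, and each is $E$-flat. The logarithm of the total number of paths is therefore at most

$$F=O(m)+\lceil N'/m\rceil F_E(m)=O\big(L\,(N'/L)^{1-1/E}\big),$$

where we take $m=\lceil L(N'/L)^{1-1/E}\rceil$.

**Step 5: from paths to answers.** A tree has fewer splitting nodes than paths. Over all $T$ indices, the signs of at most $Te^F$ affine forms in $h(w)$ thus determine all answers. The vector of answers takes $e^{O(F+L)}$ values.

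By the accuracy assumption, at least a $\gamma$ fraction of strings agree with their answer vector in at least $(1+\gamma)T/2$ positions. By Hoeffding's inequality, one vector agrees this well with at most an $e^{-\gamma^2T/2}$ fraction of strings. Hence $F=\Omega(T)$, and

$$N'=\Omega\big(T(T/L)^{1/(E-1)}\big).$$

This is superlinear and $N'=O(N+T)$, so the same bound holds for $N$. □

### A.2 Proof of Theorem 2 (Assisted Recall)

**Preliminaries.** Write $\mathbf i,\mathbf j,\mathbf k$ for the quaternion units. Every unit quaternion is within $\delta$ of a product of $O(\log(1/\delta))$ factors from $-1$ and $(1\pm2\mathbf i)/\sqrt5$, $(1\pm2\mathbf j)/\sqrt5$, $(1\pm2\mathbf k)/\sqrt5$ (Lubotzky et al., 1986; Harrow et al., 2002).

The number $\zeta=(3+4\mathbf i)/5$ is not a root of unity, so $|\zeta^s-1|\ge s^{-O(1)}$ for $s\ge2$ (Baker, 1975, Theorem 3.1). By pigeonhole, some $1\le s=O(1/\delta)$ has $|\arg\zeta^s|\le\delta$. Taking multiples of this $s$ shows that the first $\delta^{-O(1)}$ powers of $\zeta$ leave no gap longer than $\delta$ on the circle.

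**The layer.** A real coordinate starts at $0$ and stores the prompt by $x\leftarrow(x+w_s)/2$. Distinct strings give distinct multiples of $2^{-T}$ in $[0,1)$. All other tokens leave $x$ unchanged.

The remaining coordinates start at $1$ and define *rulers*: $s_0=\operatorname{Re}z$ for the complex coordinate, $s_\ell=\operatorname{Re}q_\ell$ for $1\le\ell\le n$, and a real coordinate $s_{n+1}$. Separate tokens halve $z$ or one $q_\ell$, multiply $z$ by $\zeta$, multiply one $q_\ell$ by a factor above, or apply $s_{n+1}\leftarrow(s_{n+1}+d)/2$ with $d\in\{0,1\}$. The decoder knows the rulers exactly. Its readouts are the residuals

$$\rho_\ell=x-\sum_{j>\ell}s_j,\qquad-1\le\ell\le n+1.$$

**The recursion.** Put $m_0=\lfloor c\log T\rfloor$ for a small constant $c>0$. Let $B=\lceil((T+1)/m_0)^{1/(n+1)}\rceil$ and $m_\ell=m_0B^\ell$. Given $|\rho_\ell|\le2^{-k}$, the procedure $\mathrm{Read}_\ell(k)$ determines $\rho_\ell$ within $2^{-k-m_\ell-1}$. For $\ell\le n$, it first halves the coordinate of ruler $\ell$ until its modulus is $2^{-k}$.

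For $\ell=0$, it rotates $z$ repeatedly and observes the sign of $\rho_0-\operatorname{Re}z$. This takes $2^{O(m_0)}$ steps, which is at most $B$ when $c$ is small.

For $\ell\ge1$, the sign of $\rho_\ell$ determines it within $2^{-k-1}$. Then, for $j=0,\dots,B-1$:

1. Starting from an estimate of $\rho_\ell$ with error at most $2^{-k-jm_{\ell-1}-1}$, set $s_\ell$ within $2^{-k-m_\ell}$ of that estimate. We may first clip the estimate to the range of the ruler. This takes $O(m_\ell)$ rotations, or $O(m_\ell)$ binary digits when $\ell=n+1$.
2. Now $|\rho_{\ell-1}|\le2^{-k-jm_{\ell-1}}$. Call $\mathrm{Read}_{\ell-1}(k+jm_{\ell-1})$. Since $\rho_\ell=\rho_{\ell-1}+s_\ell$, this supplies the next estimate.

**The cost.** Level $\ell$ is called with $k=0,m_\ell,2m_\ell,\dots$ in this order. No modulus ever has to increase, and there are $O(m_{n+1})=O(T)$ halvings in total. The remaining costs satisfy $C_\ell\le B(O(m_\ell)+C_{\ell-1})$ and $C_0\le B$, so $C_\ell=O(Bm_\ell)$. Thus $\mathrm{Read}_{n+1}(0)$ determines $x$, and hence $w$, in $O(BT)$ steps. □

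### A.3 Proof of Theorem 3 (Near-Linear Simulation)

We construct short words for very small rotations and use them to convert between digit strings and quaternions. This conversion provides both the Turing machine's tapes and access to the prompt.

**Conventions.** A *register* is a quaternionic block, initially $1$. We describe a finite program whose instructions multiply registers on either side by algebraic unit constants, or test whether a readout $f$ is nonnegative.

A greedy decoder executes such a program with two tokens per instruction, one of high and one of low priority in ties. The high-priority token of the successor for $f\ge0$ gets logit $f$. The low-priority token of the other successor gets $0$, and all remaining tokens get $-1$.

A register holding $\zeta^s$ is a counter, since $s=0$ exactly when its real part is at least $1$. Fix an integer $r\ge3$, and keep a parameter $B\ge2$ in a counter. A work tape of $O(\log B)$ bits is a pair of stacks. Split each into constantly many segments of about $\log_2B$ bits, and store each segment in a counter behind a leading $1$. Pushing and popping amount to doubling and halving, in $O(B)$ instructions.

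We may therefore use a controller with this work tape. Each of its *moves* costs $O(B)$ decoding steps. The notation $\tilde O$ hides powers of $\log B$, and all exponents $k$ used by the program are $O(B^r)$.

Fix a small rational $\lambda>0$ depending only on $r$, and put $\mu=\lambda^2$ and $M=\lceil3/\mu\rceil$. Constants in error estimates depend only on $r$. Constants in costs may also depend on $\lambda$ and on the simulated machine.

**Multiplying small rotations.** Define $v(u)=-2\mathbf i(u-1)$, so that $u=1+\frac{\mathbf i}2v(u)$. Let $\sigma=(1+\mathbf i+\mathbf j+\mathbf k)/2$, which satisfies $\sigma\mathbf i\bar\sigma=\mathbf j$ and $\bar\sigma\mathbf i\sigma=\mathbf k$. For unit quaternions $u,g$, put $U=\sigma u\bar\sigma$, $G=\bar\sigma g\sigma$ and

$$u*g=UG\bar U\bar G,\qquad\Lambda_g(\xi)=\sigma\xi\bar\sigma-G\sigma\xi\bar\sigma\bar G.$$

Direct expansion gives

$$u*g-1=(UG-GU)\,\bar U\bar G=\Lambda_g(u-1)\,G\bar U\bar G.\tag{5}$$

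The linear map $\Lambda_g$ has norm at most $|v(g)|$, so $|v(u*g)|\le|v(u)|\,|v(g)|$.

Suppose $v(u)$ and $v(g)$ equal real numbers $s$ and $t$ up to relative errors $\eta_1$ and $\eta_2$. The expression $UG-GU$ is bilinear in $U-1$ and $G-1$ with norm at most $2$, and $\mathbf{jk}-\mathbf{kj}=2\mathbf i$. Hence $v(u*g)$ equals $st$ up to a relative error $\eta$ with

$$1+\eta\le(1+\eta_1)(1+\eta_2)(1+|u-1|)(1+|g-1|).$$

**Lemma 1 (Short Words for Small Rotations).** *Over a fixed finite set of algebraic unit quaternions, there are words $g_k$, $k\ge1$, of length $O(k\log(k+1))$ with $v(g_k)=\mu^k(1+O(\lambda))$. The controller multiplies a register by $g_k^{\pm1}$, on either side, in $\tilde O(k)$ moves.*

*Proof.* Let $\omega=e^{\mathbf i\pi/6}$, $U_0=\sqrt{1-\lambda^2}+\lambda\mathbf j$ and

$$U_{j+1}=U_j\,\omega\,\overline{U_j}\,\omega\,U_j.\tag{6}$$

If $U_j=a+b\mathbf j$ with $a,b\in\mathbb C$, the coefficient of $\mathbf j$ in $U_{j+1}$ is

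$$b\big(|a|^2(\omega^2-1+\bar\omega^2)+|b|^2\big)=b|b|^2.$$

Thus $U_j$ has length $O(3^j)$ and $b=\lambda^{3^j}$.

Put $C=U_j\mathbf i\,\overline{U_j}\,\bar{\mathbf i}=1-2b^2+2ab\,\mathbf j$. Let $C'=e^{\mathbf i\varphi/2}Ce^{-\mathbf i\varphi/2}$, where $\sin\varphi=1/16$. Then $CC'-C'C=\frac{\mathbf i}2b^2(1-b^2)$. Consequently $H_j=CC'\bar C\bar C'$ satisfies

$$v(H_j)=\mu^{3^j}\big(1+O(\lambda^{3^j})\big).$$

Write $k$ as a sum of powers of three, each used at most twice. Combine the corresponding $H_j$ with $*$ along a balanced binary tree. Each leaf is repeated $O(\log(k+1))$ times, which gives the length bound.

The relative errors of the leaves sum to $O(\lambda)$. The value $|v|$ at least halves from a node to its parent, so its sum over all nodes is $O(\mu)$. The product inequality above gives total relative error $O(\lambda)$.

A letter of the word is addressed by a path of length $O(\log(k+1))$ in a recursion tree of bounded degree. The controller enumerates these paths in either order on its work tape. □

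By the same bilinear estimate, $\Lambda_{g_k}$ maps $\frac{\mathbf i}2s(1+O(\lambda))$ to $\frac{\mathbf i}2s\mu^k(1+O(\lambda))$ for real $s$.

**Encoding digit strings.** Let $m=B^\ell$ with $\ell\le r$, let $k>2m$, and let $x\in\{-M,\dots,M\}^m$, with positions numbered from $0$. For $m=1$, define $W_k(x)=g_k^x$. Otherwise split $x$ into chunks $x^0,\dots,x^{B-1}$ of length $m'=m/B$, and define

$$V(x)=\prod_{j=0}^{B-1}W_{2m+jm'}(x^j),\qquad W_k(x)=V(x)*g_{k-2m}.$$

The zero string is encoded by $1$.

Changing one digit inside this word is expensive, so we also define an approximation that can be updated cheaply. Suppose all digits after position $p$ vanish. For $m=1$, let $\widehat W_k(x,0)=W_k(x)-1$. Otherwise let $p$ lie in chunk $j$, let $P$ be the product of the first $j$ factors of $V(x)$, and put

$$\widehat W_k(x,p)=\Lambda_{g_{k-2m}}\Big(P-1+\widehat W_{2m+jm'}(x^j,\,p-jm')\Big).\tag{7}$$

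**Lemma 2 (Digit Weights).** *The following hold.*

1. *$|W_k(x)-1|=O(\mu^{k-1})$.*
2. *$|W_k(x)-1-\widehat W_k(x,p)|=O(\mu^{k+p+1})$.*
3. *Increasing digit $p$ by one changes $\widehat W_k(x,p)$ by $\frac{\mathbf i}2\mu^{k+p}(1+O(\lambda))$.*

*Proof.* We use induction on $\ell$. For $\ell=0$, all three follow from Lemma 1, $M=O(1/\mu)$ and $k\ge3$.

For $\ell\ge1$, summing a geometric series shows that $|P-1|$ and $|V(x)-1|$ are $O(\mu^{2m-1})$. Equation 5 then gives (1).

Write $W'$ for the factor of chunk $j$. Then

$$V(x)-1=PW'-1=(P-1)+(W'-1)+O(\mu^{4m-2}).$$

The last factor in Equation 5 is within $|V(x)-1|$ of $1$. By induction, the error in (2) is $O(\mu^{k-2m}(\mu^{2m+p+1}+\mu^{4m-2}))$. This suffices because $2m-2\ge m\ge p+1$.

For (3), only the last term in Equation 7 changes. Its increment is $\frac{\mathbf i}2\mu^{2m+p}(1+O(\lambda))$, and we apply $\Lambda_{g_{k-2m}}$. □

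**Lemma 3 (Conversion).** *Suppose the controller has constantly many stacks of capacity $O(m)$, and a sufficiently large constant number of registers holding $Q$, where $|Q-1|\le\lambda$. Let $y$ be a readout of other registers, and put $\Phi(x)=\operatorname{Re}v(QW_k(x))-\operatorname{Re}v(Q)$. Each task below takes $O(m)$ stack operations and $\tilde O(k+mB)$ further moves, and restores all auxiliary registers.*

1. *Given $x$, multiply a register on the right by $W_k(x)^{\pm1}$.*
2. *If $|y|\le2\mu^{k-1}$, find $x$ with $|y-\Phi(x)|\le2\mu^{k+m-1}$.*
3. *If $|y-\Phi(x^*)|\le0.1\mu^{k+m-1}$ for some $x^*\in\{\pm1\}^m$, find $x^*$.*

*Proof.* **Writing.** The word $W_k(x)$ contains $V(x)$ and its inverse once each. Applying it takes $2B$ recursive calls with exponents below $3m$, together with $O(m)$ stack operations and $\tilde O(k+m)$ moves. The recursion has constant depth, which proves (1).

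**Maintaining the approximation.** Put $\tau=-2\mathbf iQ$, so that $\Phi(x)=\operatorname{Re}(\tau(W_k(x)-1))$. We show how to keep

$$\widehat\Phi=\operatorname{Re}\big(\tau\,\widehat W_k(x,p)\big)$$

available as a readout while the digits are chosen from left to right, each by at most $M$ changes of $\pm1$.

A *virtual register* is a fixed real linear combination of registers. We multiply it by multiplying all its members. The routine at level $\ell$ receives $J_\ell$ disjoint virtual registers holding $\tau$, where $J_0=2$ and $J_\ell=2(J_{\ell-1}+2)$. At level $0$, it keeps one at $\tau$ and the other at $\tau g_k^x$, and reads the real part of their difference.

At a higher level, let $g=g_{k-2m}$ and $G=\bar\sigma g\sigma$. Pair the virtual registers. In each pair, turn the first into $\bar\sigma\tau\sigma$ and the second into $\bar\sigma\bar G\tau G\sigma$. Their difference is a virtual register, whose value we call $\tau'$. Since the real part is cyclic,

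$$\operatorname{Re}(\tau\Lambda_g(\xi))=\operatorname{Re}(\tau'\xi)\qquad\text{for all }\xi.$$

Keep one new virtual register at $\tau'$ and one at $\tau'P$. Lend the remaining $J_{\ell-1}$ to the routine for the current chunk. By Equation 7, $\widehat\Phi$ equals $\operatorname{Re}(\tau'P)-\operatorname{Re}\tau'$ plus that routine's readout.

When a chunk is complete, update $\tau'P$ using (1). After the last chunk, multiply by $V(x)^{-1}$ and undo the pairing. There are $B$ recursive calls and $O(B)$ uses of (1) on chunks, so the stated cost follows by induction.

**Choosing the digits.** Write $\theta_p=\mu^{k+p}$. By Lemma 2, for small $\lambda$, we have $|\Phi-\widehat\Phi|\le0.1\theta_p$ at position $p$. An increment of that digit raises $\widehat\Phi$ by between $0.9\theta_p$ and $1.1\theta_p$.

For (2), suppose $|y-\Phi|\le2\theta_p/\mu$ on reaching position $p$. Change the digit $M$ times, each time in the direction of $y-\widehat\Phi$. Since $0.9M\ge2/\mu+0.1$, this difference enters $[-1.1\theta_p,1.1\theta_p]$, and it then stays there. Thus $|y-\Phi|\le2\theta_p$, which continues the induction.

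For (3), suppose the earlier digits are correct and digit $p$ is still zero. The digits of $x^*$ after $p$ change $\Phi$ by at most $\sum_{p'>p}1.3\theta_{p'}\le0.1\theta_p$. Hence $|y-\widehat\Phi-x_p^*\theta_p|\le0.4\theta_p$, and the sign of $y-\widehat\Phi$ is $x_p^*$. □

**Lemma 4 (Stacks).** *For $\ell\le r$, any constant number of stacks of capacity $O(B^\ell)$ can be implemented with constantly many registers, at an amortized cost of $\tilde O(B)$ moves per operation.*

*Proof.* For $\ell=0$, use the finite control. Suppose the claim holds for $m=B^\ell$, and consider a stack over $\{\pm1\}$ of capacity $O(mB)$.

Keep its top in a buffer stack of capacity $2m$, and the rest in a register $Z$. When the buffer fills, remove its bottom $m$ symbols $x$ and set $Z\leftarrow ZW_{k_j}(x)$. Here $j$ counts the chunks already stored and $k_j=K-j(m+1)$, where $K=O(mB)$ is large enough that always $k_j>2m$.

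When the buffer empties and chunks remain, we have $Z=Z'W_{k_j}(x)$ for the newest chunk. Lemma 2 gives

$$|v(Z)-v(W_{k_j}(x))|=|v(Z')|=O(\mu^{k_j+m})\le0.1\mu^{k_j+m-1}.$$

Lemma 3, with $Q=1$ and $y=\operatorname{Re}v(Z)$, recovers $x$. We put it in the buffer and remove its factor from $Z$ exactly.

Transfers are at least $m$ operations apart. Each costs $\tilde O(mB)$ moves and $O(m)$ operations on smaller stacks, which have their own registers. The amortized costs therefore satisfy $c_{\ell+1}=O(c_\ell)+\tilde O(B)$. □

*Proof of Theorem 3.* **Step 1: storing the prompt.** We may assume that the input is binary, since a token can apply the rotations of a fixed binary codeword. Let $a_0=3+4\mathbf i$ and $a_1=3+4\mathbf j$. Input bit $s$ increments a counter and multiplies a register $X$ on the left by $a_s/5$. After the prompt,

$$5^TX=A:=a_{w_T}\cdots a_{w_1}$$

has integer coordinates. The register $X$ never changes again. Suppose for now that $B^{r-2}\ge T$, and use Lemma 4 to provide stacks of capacity $O(B^r)$.

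**Step 2: reading the coordinates.** Let $\chi$ be a coordinate of $X$. Starting from $Q=1$ and $k=3$, we maintain

$$|\mu^2\chi-\operatorname{Re}v(Q)|\le2\mu^{k-1}.$$

While $k<T+4$, let $m$ be the largest power of $B$ with $2m<k$. Apply Lemma 3(2) to this residual, using a separate copy of $Q$ for the readout. Multiply all copies of $Q$ by the resulting $W_k(x)$, record its letters on a stack, and increase $k$ by $m$. Lemma 2 keeps $|Q-1|=O(\mu^2)\le\lambda$.

Since $k\le2mB$ at every stage, this takes $\tilde O(TB)$ moves and stack operations. The recorded word has length $\tilde O(TB)$.

The stacks now serve as Turing machine tapes. A balanced product tree evaluates the word exactly in its fixed number field, in time $\tilde O(TB)$ with fast multiplication (Schönhage & Strassen, 1971). Newton iteration for a basis of that field gives the required numerical value within the same bound. The error in $\chi$ is at most $2\mu^{T+1}<5^{-T}/4$, so rounding yields the integer $5^T\chi$. We restore $Q$ using the recorded letters and repeat for the other coordinates.

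**Step 3: factoring.** Modulo $5$, the integer quaternions form $M_2(\mathbb F_5)$, with the norm as determinant. The $a_s$ and their conjugates have rank one. A product of rank-one matrices vanishes only if two adjacent factors have product zero.

The real part of $a_sa_{s'}$ is $-7$ or $9$. That of $\bar a_sa_{s'}$ is $9$ for $s\ne s'$, whereas $\bar a_sa_s=25$. Therefore $\bar a_sA\equiv0\pmod5$ exactly when $s=w_T$, and then $\bar a_sA/25$ is the remaining product.

It follows that $A\bmod25^m$ determines the leftmost $m$ factors. Find the first half recursively, multiply by the conjugate of their product, divide by its norm, and recurse on the rest. This recovers $w$ in time $\tilde O(T)$.

**Step 4: simulating.** Start with the least power of two $B\ge2$ for which $B^{r-2}\ge T$, found with counters in $O(T\log T)$ instructions. Recover $w$ and run the Turing machine for $B^{r-2}$ steps. If it halts, emit its output. Otherwise empty the stacks, clear the work tape, double $B$ and repeat.

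A round uses $\tilde O(B^{r-1})$ moves and stack operations, so the stack capacity suffices. A stack operation costs $\tilde O(B)$ moves, and a move costs $O(B)$ steps. The round thus takes $\tilde O(B^{r+1})$ steps. The last round has $B=O(t^{1/(r-2)})$, and the total is

$$t^{\,1+3/(r-2)}\,\mathrm{polylog}\,t.$$

Choosing $r>2+3/\varepsilon$ completes the proof. □
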